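# Pruning Useless Experiments for Partial Causal Effect Identification Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments meant to tighten bounds on a causal query are expensive, so one would like to discard the useless ones by inspecting the causal graph. Maringgele and Etesami (2026) gave two sound criteria for this task and found them far from complete. We prove that no sound and complete criterion exists. Given a graph and three variables $X,Y,Z$, it is undecidable whether a fully recorded randomized trial on $Z$ has zero epistemic potency for $P(y\mid do(x))$ for all finite supports and all observational distributions. The same holds for the average treatment effect and for the probability of necessity and sufficiency. The graphs have a single latent confounder, and all bounds are optima of linear programs. The proof encodes Hilbert's tenth problem in the support sizes of the variables. It also shows that one cannot decide whether Manski's no-assumption bounds are always sharp in a given graph. When all variables are binary, complete pruning is #P-hard.

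## 1 Introduction

When observational data do not determine a causal effect, the analyst can report bounds and run experiments to narrow them. Maringgele and Etesami (2026) measure the value of an experiment by its *epistemic potency*, the reduction in width that it guarantees whatever its outcome. Potency is costly to compute, so they first prune candidates with two graphical rules. These rules miss many useless experiments: in their benchmark, 34 of the 42 surviving candidates that could be evaluated had zero potency.

For point identification, the analogous gap was closed by complete algorithms. It is natural to expect the same here: *can one decide, from the graph and the query, whether an experiment is useless for every dataset?* We show that one cannot, even for a trial on a single variable in which every variable is recorded.

We prove the following.

- Complete pruning is undecidable for three standard queries. No effective calculus can certify all useless experiments, and no computable bound on the supports suffices for testing uselessness (Section 3).
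- It is also undecidable whether *some* outcome of a single measurement can tighten the bounds, and whether a graph can ever improve on the no-assumption bounds (Section 3).
- For binary variables, complete pruning is #P-hard. If the one unconfounded variable of our graph class is removed, every trial on a variable other than $X$ and $Y$ is useless for $P(y\mid do(x))$ (Section 6).

### 1.1 Related Work

**Causal identification.** Complete algorithms decide identifiability from observational data (Shpitser and Pearl, 2006), from surrogate experiments (Bareinboim and Pearl, 2012), and from arbitrary collections of fully recorded experiments (Lee et al., 2019; Kivva et al., 2022). Whether the trial in our theorem *identifies* $P(y\mid do(x))$ is therefore decidable. Kivva et al. (2026) show that the do-calculus is incomplete when the available distributions record different variables. Our main result needs no missing measurements, and it excludes every algorithm.

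**Experimental design.** Akbari et al. (2025) prove NP-hardness of minimum-cost design for point identification. Maringgele and Etesami (2026) prove it for maximizing potency under a budget. In both cases the difficulty lies in choosing among many experiments. Our instances contain one trial and no costs.

**Partial identification and causal bounds.** The no-assumption, or natural, bounds are due to Robins (1989) and Manski (1990). We use the response-type programs of Balke and Pearl (1997), as generalized by Sachs et al. (2023) and Duarte et al. (2024). Bellot (2026) characterizes when these programs are linear, for districts with at most two latent variables. Boushehrian et al. (2026) give lower bounds on the size of sharp analytical bounds in instrumental models.

**Undecidability.** Implication between conditional independences is undecidable (Li, 2023; Kühne and Yashfe, 2022). Our reduction instead starts from Hilbert's tenth problem and turns it into an inequality between counts, following the general idea of Ioannidis and Ramakrishnan (1995) and Hatami and Norin (2011). Two devices have precedents. Henson et al. (2014) use the fact that a variable can recompute another whose parents it sees. Riis and Gadouleau (2019) bound the number of outputs of a network by its bottlenecks.

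## 2 Preliminaries

**Notation.** Each observed variable $V$ has a finite support $\{0,\dots,|V|-1\}$ with $|V|\ge2$. We write $P(y_x)=P(Y_{X=1}=1)$ and $P(y_z)=P(Y_{Z=1}=1)$. The query $\theta$ is any one of

$$P(y_x),\qquad \mathrm{ATE}=P(Y_{X=1}=1)-P(Y_{X=0}=1),\qquad \mathrm{PNS}=P(Y_{X=1}=1,\ Y_{X=0}=0).$$

The *natural bounds* on $P(y_z)$ are $P(Z=1,Y=1)$ and $P(Z=1,Y=1)+P(Z\ne1)$.

**One-input graphs.** A *one-input graph* is an acyclic causal graph with one unconfounded root $I$, in which all other observed variables share a single latent parent. Values of $I$ are called *inputs*.

**Response types.** A *response type* $f=(f_V)_{V\ne I}$ gives each variable a function of its observed parents. A structural causal model on a one-input graph amounts to a distribution of $I$ and an independent distribution over response types. We call $P(\mathbf V)$ *compatible* if some model induces it. The sharp bounds $L_\theta,U_\theta$ are the extreme values of $\theta$ over the models that induce $P(\mathbf V)$. They are optima of linear programs.

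**Visited entries.** Fix $f$. Let $V(i)$ be the *natural value* of $V$ at input $i$, without intervention, and let $V_{Z=z}(i)$ be its value under $do(Z=z)$. An *entry* of $f_V$ is a configuration of the observed parents of $V$. It is *visited* if it occurs naturally at some input.

Two response types are *equivalent* if they have the same natural values at every input. By induction along a topological order, the types equivalent to $f$ are exactly those obtained by changing $f$ at unvisited entries. Replacing each type in a model by an equivalent one preserves $P(\mathbf V)$.

**Epistemic potency.** Following Maringgele and Etesami (2026), let $\mathcal W_\theta(\mathfrak a)$ be the largest width of the sharp bounds over the feasible outcomes of an experiment $\mathfrak a$, and set

$$pot_\theta(\mathfrak a)=U_\theta-L_\theta-\mathcal W_\theta(\mathfrak a).$$

Potency is zero exactly when some model attaining $U_\theta$ and some model attaining $L_\theta$ give the same outcome. The *trial on $Z$* is the experiment whose outcome is $P(\mathbf V\setminus\{Z\}\mid do(Z=z))$ for every $z$.

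## 3 The Complete Pruning Problem

A rule that reads only the graph and the query may discard an experiment only if it is useless in the following sense.

**Definition 3.1 (Structural Uselessness).** An experiment is *structurally useless* for $\theta$ in $\mathcal G$ if it has zero potency for all supports and all compatible $P(\mathbf V)$.

A sound rule discards only structurally useless experiments. A complete rule discards all of them.

**Theorem 3.2.** *From any polynomial $\Phi$ with integer coefficients, one can compute a one-input graph with variables $X,Y,Z$ such that, for each of the three queries $\theta$, the following are equivalent. Statements (b)–(d) range over all supports and all compatible $P(\mathbf V)$.*

- *(a) $\Phi$ has no root in the nonnegative integers.*
- *(b) The trial on $Z$ has zero potency for $\theta$.*
- *(c) No feasible outcome of the single measurement $P(y_z)$ changes either bound on $\theta$.*
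- *(d) The natural bounds on $P(y_z)$ are sharp.*

*If $\Phi$ has a root, then each of (b)–(d) fails with $X,Y,Z$ binary, on a nonempty set of strictly positive distributions that is open among the compatible ones.*

The failures therefore do not depend on zero probabilities or on exceptional data. When (c) fails, it fails on an interval of outcomes of positive length. Thus (c) covers the expected-width and best-case versions of potency that Maringgele and Etesami also consider.

**Corollary 3.3.** *Each of (b)–(d) is undecidable for one-input graphs. Structural uselessness of a trial in such a graph is $\Pi^0_1$-complete. Moreover:*

1. *No sound calculus with mechanically checkable derivations certifies every structurally useless trial.*
2. *There is no computable function $\beta$ such that uselessness for all supports of size at most $\beta(|\mathbf V|)$ implies structural uselessness.*

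Sections 4 and 5 give the construction and the supporting lemmas. Appendix A contains the proofs.

## 4 Constructing the Graph

**Strategy overview.** The trial is useless if the unvisited entries can be filled so that changing $Z$ always changes a parent of $Y$ other than $X$. The trial then never exposes the unknown entries of $f_Y$ on which the query depends. Our graph offers two ways to fill them, both governed by the support size of one variable $N$. The first works when $|N|$ is at most a product of support sizes plus one. The second works when $|N|$ exceeds one of several polynomials in those sizes. We arrange that some value of $|N|$ escapes both exactly when $\Phi$ has a root.

### 4.1 Counting Systems

**Definition 4.1 (Counting System).** A *counting system* consists of:

- an integer $n\ge1$;
- a finite set $\Gamma$ of *copies*, each with a *source* $s(c)\in\{1,\dots,n\}$;
- nonempty families $\mathcal J_1,\dots,\mathcal J_r$ of subsets of $\Gamma$, called *blocks*, where $r\ge1$ and different families use disjoint sets of copies.

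For $k\in\{2,3,\dots\}^n$, let $\Omega_l(k)$ be the set of vectors in $\prod_{c\in\Gamma}\mathbb Z_{k_{s(c)}}$ that vanish outside some block of $\mathcal J_l$. Put

$$\omega_l(k)=|\Omega_l(k)|,\qquad \kappa(k)=k_1\cdots k_n .$$

**Example 4.2.** Let $n=2$ and $r=1$. Two singleton blocks with sources $1$ and $2$ give $\omega_1=k_1+k_2-1$, which never exceeds $\kappa$. One block containing two copies with source $1$ gives $\omega_1=k_1^2$, which equals $\kappa+3$ at $k=(3,2)$.

**Lemma 4.3.** *From $\Phi$ one can compute a counting system with the following properties. If $\Phi$ has no nonnegative integer root, then $\min_l\omega_l(k)\le\kappa(k)$ for all $k$. Otherwise, $\min_l\omega_l(k)\ge\kappa(k)+2$ for some $k$.*

### 4.2 The Graph of a Counting System

Table 1 defines a one-input graph for every counting system. The *monitors* $\mathbf T$ are the variables $E_c$, $T_l$ and $D'_l$.

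**Table 1.** Observed variables, in topological order. Each variable marked $\star$ has $F$ and $Z$ as additional parents.

| Variable | Observed parents |
|---|---|
| $I$ | none |
| $A,\ F,\ O$, and $H_c$ for $c\in\Gamma$ | $I$ |
| $Z$ | $F$ |
| $G\ (\star)$ | $I$ |
| $K_j\ (\star)$, for $1\le j\le n$ | $A$ |
| $Q_c\ (\star)$, for $c\in\Gamma$ | $K_{s(c)},\ H_c$ |
| $E_c$, for $c\in\Gamma$ | $Q_c,\ H_c,\ F$ |
| $N\ (\star)$ | $G$, all $Q_c$ |
| $N'\ (\star)$ | $N$ |
| $B$ | $A,\ N,\ Z$ |
| $M\ (\star)$ | $B,\ N'$, all $K_j$ |
| $T_0$ | $A,\ F,\ M$ |
| $C_{l,J}$, for $1\le l\le r$ and $J\in\mathcal J_l$ | $N,\ G,\ A,\ F,\ O$, all $H_c$ with $c\notin J$ |
| $T_l$, for $1\le l\le r$ | all $C_{l,J}$ with $J\in\mathcal J_l$ |
| $D_l\ (\star)$, for $0\le l\le r$ | $T_l,\ A$ |
| $D'_l$, for $0\le l\le r$ | $D_l,\ A,\ F$ |
| $X$ | $Z$ |
| $Y$ | $I,\ X$, all monitors |

A starred variable sees both $Z$ and the only observed parent of $Z$. It therefore reads an unvisited entry whenever the trial changes $Z$, and the data place no restriction on what it does then.

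## 5 From Support Sizes to Potency

### 5.1 Signalling Response Types

**Definition 5.1 (Signalling).** A response type *signals* if $\mathbf T_{Z=z}(i)\ne\mathbf T(i)$ for every input $i$ and every $z\ne Z(i)$. An input $i$ with $Z(i)=0$ is *silent* if $\mathbf T_{Z=1}(i)=\mathbf T(i)$.

**Lemma 5.2.** *Fix any supports and let $k_j=|K_j|$. If $|N|\le\kappa(k)+1$, or $|N|>\omega_l(k)$ for some $l$, then every response type is equivalent to one that signals.*

Intuitively, a small $N$ leaves $M$ with few natural values, so the $K_j$ have enough capacity to name one that changes $T_0$. A large $N$ has a value that places all the $C_{l,J}$ of one family at unvisited entries simultaneously, which gives control of $T_l$.

For the converse, fix $k$, an integer $\nu\ge2$, and a family $\mathcal S$ of nonempty proper subsets of $\mathbb Z_\nu$. A set *separates* a pair if it contains exactly one of its members. We require that

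$$\text{for any }\kappa(k)\text{ pairs in }\mathbb Z_\nu,\text{ some }S\in\mathcal S\text{ separates none of them.}\tag{1}$$

If $\nu\ge\kappa(k)+2$, the family of all nonempty proper subsets satisfies (1), because a graph with $\nu$ vertices and at most $\kappa(k)$ edges is disconnected. If $\nu>2\kappa(k)$, the singletons suffice.

The *standard supports* for $(k,\nu,\mathcal S)$ are, up to relabelling:

- $\mathbb Z_{k_j}$ for $K_j$, and $\mathbb Z_{k_{s(c)}}$ for $Q_c$ and $H_c$;
- $\mathbb Z_\nu$ for $N$, $B$ and $M$;
- $\mathcal S\times\prod_j\mathbb Z_{k_j}$ for $A$;
- bit vectors $(O_{l,J})$, with one bit per $C_{l,J}$, for $O$;
- $\{0,1\}$ for every other variable except $I$;
- all joint values of $(A,F,G,O,(H_c)_c)$ for $I$.

**Lemma 5.3.** *Assume (1) and $\nu\le\min_l\omega_l(k)$, and use the standard supports. There are a response type $f^*$ and $\Lambda=2|\mathcal S|$ inputs, called main inputs, such that:*

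1. *$Z=0$ at every main input, and $Z=1$ at some other input;*
2. *every type equivalent to $f^*$ has a silent main input.*

*The functions $f^*_X$ and $f^*_Y$ may be chosen freely.*

### 5.2 Causal Bounds

The next two lemmas pass from response types to distributions.

**Lemma 5.4.** *Fix supports for which every response type is equivalent to one that signals. Then (b)–(d) hold for these supports and all compatible $P(\mathbf V)$.*

**Lemma 5.5.** *Under the assumptions of Lemma 5.3, each of (b)–(d) fails on a nonempty, relatively open set of strictly positive compatible distributions. In (b), the potency is at least $1/(2\Lambda)$. In (c), the bounds shrink on an interval of feasible outcomes of positive length.*

**Example 5.6.** For the first system of Example 4.2, the trial is structurally useless. For the second, it is useless for every dataset when all variables are binary. It has positive potency for some data when $|K_1|=3$, $|K_2|=2$ and $|N|=8$.

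## 6 Restricted Settings

A pruning rule may also read the supports. Exact pruning is then decidable by real quantifier elimination, but it remains hard.

**Theorem 6.1.** *For graphs whose observed variables are all binary, deciding whether the trial on $Z$ has zero potency for $\theta$ for all compatible $P(\mathbf V)$ is #P-hard under polynomial-time Turing reductions.*

The unconfounded variable in Theorem 3.2 cannot be dispensed with.

**Proposition 6.2.** *If all observed variables share one latent parent and $Z\notin\{X,Y\}$, then the trial on $Z$ is structurally useless for $P(y_x)$.*

## 7 Conclusion

Whether a fully recorded trial identifies a causal effect can be read from the graph. Whether it can ever guarantee tighter bounds on that effect cannot. The pruning rules of Maringgele and Etesami (2026) may be extended, but every computable sound extension that reads only the graph and the query will miss some structurally useless experiments.

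**Limitations.** i) The results concern exact zero potency. The positive potencies that we exhibit are small, and we do not know whether the problem is decidable with a fixed positive tolerance. ii) The construction uses a latent variable with many children, and it needs every variable to have at least two values. We leave open the case in which each latent variable has only two children. iii) Our graphs are large and artificial, so the results do not limit how well incomplete rules perform on graphs met in applications.

## References

- S. Akbari, J. Etesami, N. Kiyavash (2025). Optimal experiment design for causal effect identification. *JMLR*.
- A. Balke, J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.
- E. Bareinboim, J. Pearl (2012). Causal inference by surrogate experiments: z-identifiability. *UAI*.
- A. Bellot (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.
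- A. Boushehrian, M. R. Badri, S. Akbari, N. Kiyavash (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.
- M. Davis (1973). Hilbert's tenth problem is unsolvable. *Amer. Math. Monthly* 80.
- G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, I. Shpitser (2024). An automated approach to causal inference in discrete settings. *JASA* 119.
- H. Hatami, S. Norin (2011). Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.* 24.
- J. Henson, R. Lal, M. F. Pusey (2014). Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.* 16.
- Y. Ioannidis, R. Ramakrishnan (1995). Containment of conjunctive queries: beyond relations as sets. *ACM Trans. Database Syst.* 20.
- Y. Kivva, E. Mokhtarian, J. Etesami, N. Kiyavash (2022). Revisiting the general identifiability problem. *UAI*.
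- Y. Kivva, A. Novik, N. Kiyavash (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.
- L. Kühne, G. Yashfe (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.
- S. Lee, J. Correa, E. Bareinboim (2019). General identifiability with arbitrary surrogate experiments. *UAI*.
- C. T. Li (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory* 69.
- C. Manski (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80.
- T. Maringgele, J. Etesami (2026). Optimal experiments for partial causal effect identification. arXiv:2605.06993.
- Yu. Matiyasevich (1970). Enumerable sets are Diophantine. *Soviet Math. Doklady* 11.
- S. Riis, M. Gadouleau (2019). Max-flow min-cut theorems on dispersion and entropy measures for communication networks. *Information and Computation* 267.
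- J. Robins (1989). The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*.
- M. Sachs, G. Jonzon, A. Sjölander, E. Gabriel (2023). A general method for deriving tight symbolic bounds on causal effects. *J. Comput. Graph. Stat.* 32.
- I. Shpitser, J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- A. Tarski (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.
- L. Valiant (1979). The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8.

## Appendix A: Omitted Proofs

We use three published results.

- The set of integer polynomials with a root in the nonnegative integers is $\Sigma^0_1$-complete (Matiyasevich, 1970; see Davis, 1973).
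- The first-order theory of the ordered field of real numbers is decidable (Tarski, 1951).
- Counting the vertex covers of a graph, equivalently the solutions of a monotone 2-CNF formula, is #P-complete (Valiant, 1979).

### A.1 Proof of Lemma 4.3

Call a function of $k$ *representable* if it is the count $\omega$ of one family of blocks. The family $\{\emptyset\}$ represents $1$, and one singleton block with source $j$ represents $k_j$. Suppose $\mathcal J,\mathcal J'$ use disjoint copies and represent $\omega,\omega'$. Then:

- $\{J\cup J':J\in\mathcal J,\ J'\in\mathcal J'\}$ represents $\omega\omega'$;
- $\mathcal J\cup\mathcal J'$ represents $\omega+\omega'-1$, since the two sets of vectors share only zero.

Let $\Phi$ have $w$ variables. Introduce integer variables $a_0,\dots,a_w\ge2$, and put $u_t=2a_t-1$. Each $u_t$ is a representable function of $a$. Define the integer polynomial

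$$\Psi(u)=2^{\deg\Phi}\,\Phi\Big(\frac{u_1-3}2,\dots,\frac{u_w-3}2\Big).$$

It vanishes exactly when $(a_1-2,\dots,a_w-2)$ is a root of $\Phi$.

Choose $d\ge1$ at least the degree of $u_0(1-\Psi^2)$, and $b\ge0$ such that $2^b$ bounds the absolute values of its coefficients. Then

$$2^b\prod_{t=0}^w(u_t+1)^d+u_0(1-\Psi(u)^2)$$

has nonnegative integer coefficients. Write it as a sum of $\rho\ge1$ monomials in $u$, each with coefficient one, allowing repetitions. Applying the two closure rules shows that

$$\gamma(a)=2^{b'}\prod_{t=0}^w a_t^d+u_0(1-\Psi(u)^2)-(\rho-1),\qquad b'=b+(w+1)d,\tag{2}$$

is representable.

Take $n=(w+1)d+b'$. Split the coordinates of $k$ into groups $0,\dots,w$ of size $d$, and $b'$ further coordinates. For each way $l$ of selecting one coordinate from every group, include a family $\mathcal J_l$, on fresh copies, that represents $\gamma$ of the selected coordinates.

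*No root.* Given $k$, select a smallest coordinate $a_t$ from each group. The first term of (2) is then at most $\kappa(k)$. Since $\Psi(u)$ is a nonzero integer, the remaining terms are nonpositive. Hence $\omega_l(k)\le\kappa(k)$ for this selection.

*A root $y$.* Put $a_t=y_t+2$ for $t\ge1$, and choose $a_0$ with $u_0\ge\rho+1$. Set all coordinates of group $t$ to $a_t$ and the $b'$ further coordinates to $2$. Then $\omega_l(k)=\kappa(k)+u_0-\rho+1\ge\kappa(k)+2$ for every $l$. ∎

### A.2 Proof of Lemma 5.2

Fix $f$. We change only unvisited entries. Consider an input $i$ and an intervention $z\ne Z(i)$. The variables $A,F,O,H_c$ keep their natural values. Each starred variable reads an entry with $Z\ne f_Z(F)$, and all such entries are unvisited. We may therefore prescribe its output as any function of its parents. We say that it *behaves naturally* if it applies its original function with $f_Z(F)$ in place of $z$. All prescriptions below use only a variable's own parents, so they define one response type that works for every $i$ and $z$.

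**Case 1: $|Q_c|>k_{s(c)}$ for some $c$.** On inputs with $(H_c,F)=(h,\varphi)$, the natural value of $Q_c$ is a function of $K_{s(c)}$. So some entry of $f_{E_c}(\cdot,h,\varphi)$ is unvisited. Fill it so that this function is nonconstant, for every $(h,\varphi)$.

Let $K_{s(c)}$ behave naturally. Then $Q_c$ can compute $Q_c(i)$, and hence $E_c(i)$, from its parents. Let it output a value at which $E_c$ differs from $E_c(i)$. The resulting type signals.

From now on, assume $|Q_c|\le k_{s(c)}$ for all $c$.

**A step common to the remaining cases.** A *context* is a naturally occurring value $(a,\varphi)$ of $(A,F)$. It is *flat for $l$* if $T_l$ has the same natural value at all inputs with that context. In a flat context, $D_l$ and $D'_l$ each have a single natural value. Let $D_l$ output a different value, whatever it receives from $T_l$. Then $D'_l$ reads an unvisited entry, which we fill with a value other than its natural one. This changes a monitor regardless of the other variables. It thus suffices to choose one $l$ and to change $T_l$ in the contexts that are not flat for $l$.

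**Case 2: $|N|>\omega_l(k)$ for some $l\ge1$.** We may assume that there are inputs $i_0,i_1$ with $T_l(i_0)\ne T_l(i_1)$, since otherwise all contexts are flat. For $g\in\{0,1\}$ and $J\in\mathcal J_l$, fill each unvisited entry of $C_{l,J}$ that has $G=g$ with $C_{l,J}(i_g)$. Let $G$, which sees $i$, output a bit $g$ with $T_l(i_g)\ne T_l(i)$.

Let all $K_j$ and $Q_c$ behave naturally. Then $N$ receives $g$, the natural vector $q=(Q_c(i))_c$, and $\varphi=F(i)$. Let it output a value outside

$$\big\{f_N(g,q',\varphi,f_Z(\varphi)):\ q'\text{ agrees with }q\text{ outside some }J\in\mathcal J_l\big\}.\tag{3}$$

To see that such a value exists, classify $q'$ by the set $J'$ of coordinates in which it differs from $q$. With $J'$ ranging over all sets contained in a block of $\mathcal J_l$, the number of vectors $q'$ is

$$\sum_{J'}\prod_{c\in J'}(|Q_c|-1)\ \le\ \sum_{J'}\prod_{c\in J'}(k_{s(c)}-1)=\omega_l(k)<|N|.$$

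Every $C_{l,J}$ now reads an unvisited entry. Indeed, suppose an input $i'$ visited it. Then $G(i')=g$, and $i'$ agrees with $i$ on $A$, $F$ and all $H_c$ with $c\notin J$. It therefore agrees with $i$ on $Z$, on all $K_j$, and on all $Q_c$ with $c\notin J$. So $N(i')$ lies in (3), whereas the entry has a value of $N$ outside (3).

Hence each $C_{l,J}$ outputs $C_{l,J}(i_g)$, and $T_l$ outputs $T_l(i_g)\ne T_l(i)$.

**Case 3: $|N|\le\kappa(k)+1$.** We use $l=0$. Fix a set $\mathcal M$ of $\min(|M|,\kappa(k)+1)\ge2$ values of $M$, and an element $m_0\in\mathcal M$.

Consider a context $(a,\varphi)$ that is not flat for $0$. In it, the natural values of $Z$ and the $K_j$ are fixed, so those of $B$, $N'$ and $M$ are functions of $N$. Hence at most $\min(|M|,|N|)\le|\mathcal M|$ entries of $f_{T_0}(a,\varphi,\cdot)$ are visited. There are two possibilities.

- Every value in $\mathcal M$ is visited. Then these are all the visited values, and the function is nonconstant on $\mathcal M$ because the context is not flat.
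- Some value in $\mathcal M$ is unvisited. We fill that entry so that the function is nonconstant on $\mathcal M$.

In either case there is $m_1(a,\varphi)\in\mathcal M\setminus\{m_0\}$ at which the function differs from its value at $m_0$.

Fix an injection from $\mathcal M\setminus\{m_0\}$ into the $\kappa(k)$ values of $(K_1,\dots,K_n)$. Let the $K_j$, which see $(A,F)$, output the code of $m_1(a,\varphi)$. Let $G$ output a bit $g$ with $f_{T_0}(a,\varphi,m_g)\ne T_0(i)$, and let $N$ and $N'$ copy this bit. Finally, let $M$ output $m_0$ if $N'=0$ and the decoded value $m_1$ if $N'=1$. Then $T_0$ differs from $T_0(i)$. ∎

### A.3 Proof of Lemma 5.3

**The response type.** The sets $\Omega_l(k)$ meet pairwise only in zero, and each has at least $\nu$ elements. So there is a map $\sigma:\prod_c\mathbb Z_{k_{s(c)}}\to\mathbb Z_\nu$ with $\sigma(0)=0$ that maps every $\Omega_l(k)$ onto $\mathbb Z_\nu$. For each $S\in\mathcal S$, choose $a_S\in\mathbb Z_\nu$ with $a_S\notin S$ and $a_S+1\in S$.

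In $f^*$, the variables $A,F,G,O,H_c$ copy their coordinates of $I$. Write $A=(S,\alpha)$, $H=(H_c)_c$ and $Q=(Q_c)_c$. With addition in the relevant cyclic group, set

$$\begin{gathered}
Z=F,\qquad K_j=\alpha_j,\qquad Q_c=K_{s(c)}+H_c,\qquad N=G+\sigma(Q),\\
B=\begin{cases}a_S+N&\text{if }Z=0,\\0&\text{if }Z=1,\end{cases}\qquad M=B,\qquad T_0=\mathbf 1[M\in S],\\
C_{l,J}=O_{l,J},\qquad T_l=\prod_{J\in\mathcal J_l}C_{l,J}\quad(l\ge1),\qquad D_l=T_l,\qquad N'=E_c=D'_l=0.
\end{gathered}$$

The main inputs are $i_{S,g}$ for $S\in\mathcal S$ and $g\in\{0,1\}$. They have $A=(S,0)$, $G=g$, and all other coordinates zero. At $i_{S,g}$ we have $Z=0$ and $T_0=g$, and all other monitors are zero. Inputs with $F=1$ have $Z=1$.

**The monitors under intervention.** Let $f$ be equivalent to $f^*$, and apply $do(Z=1)$ at $i_{S,g}$. The variables $A,F,O,H$ keep their values. The following hold whatever the starred variables output, because $f$ agrees with $f^*$ on visited entries.

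1. *$E_c=0$.* All its entries with $H_c=F=0$ are visited, by varying $\alpha$.
2. *$D'_l=0$.* Both its entries with $A=(S,0)$ and $F=0$ are visited, by varying $G$ if $l=0$ and $O$ if $l\ge1$.
3. *$T_l=0$ for $l\ge1$.* Let $v$ and $g'$ be the values taken by $N$ and $G$. Choose $q\in\Omega_l(k)$ with $\sigma(q)=v-g'$, and a block $J\in\mathcal J_l$ outside which $q$ vanishes. The input with $A=(S,0)$, $F=0$, $O=0$, $G=g'$ and $H=q$ visits the entry that $C_{l,J}$ reads. So $C_{l,J}=0$. All entries of $T_l$ are visited, by varying $O$, and hence $T_l=0$.
4. *$B=0$.* All its entries with $A=(S,0)$ and $Z=1$ are visited, by taking $F=1$ and varying $H$.
5. *$T_0=\mathbf 1[M\in S]$.* All its entries with $A=(S,0)$ and $F=0$ are visited, by varying $H$.

**A silent input.** By item 4, $M$ reads an entry with $B=0$, $F=0$ and $Z=1$. Each of the $\kappa(k)$ values of $(K_j)_j$ thus determines a pair of outputs of $M$, one for each value of $N'$. By (1), some $S\in\mathcal S$ separates none of these pairs.

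The $K_j$ read the same entries at $i_{S,0}$ and $i_{S,1}$. By item 5, $T_0$ therefore takes the same value $g$ at both inputs under the intervention. This is its natural value at $i_{S,g}$. By items 1–3 the other monitors are also unchanged, so $i_{S,g}$ is silent. ∎

### A.4 Proof of Lemma 5.4

Take any model inducing $P(\mathbf V)$, and replace each type by an equivalent one that signals. The unvisited entries $(i,x,\mathbf t)$ of $f_Y$ are of two kinds:

- *query entries*, with $\mathbf t=\mathbf T(i)$ and $x\ne X(i)$;
- *trial entries*, with $\mathbf t\ne\mathbf T(i)$.

The only child of $X$ is $Y$, so interventions on $X$ read only visited entries and query entries of $f_Y$. By signalling, interventions on $Z$ read only visited entries and trial entries. Since $Y$ has no children, changing entries of either kind preserves signalling.

*(b)* Write $\theta=\mathbb E\,\psi(Y_{X=1},Y_{X=0})$. In every model, the potential outcome at the natural value of $X$ equals $Y$. So $\psi$ is at most its maximum subject to this constraint, and that maximum is a function of the observed $(X,Y)$. We can attain it at every input of every type by choosing the query entries. This gives a model attaining $U_\theta$. Minimizing gives a model attaining $L_\theta$. The two differ only in query entries, so they give the same trial outcome.

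*(c)* Start from a model with the given outcome $P(y_z)$. For each type and each input with $Z(i)\ne1$, the replacement type reads a trial entry under $do(Z=1)$. Fill it with the value of $Y_{Z=1}(i)$ in the original type. This preserves $P(y_z)$. Choosing the query entries as in (b) then attains either bound.

*(d)* Fill all trial entries with $0$, or all with $1$. Then $Y_{Z=1}$ equals that constant whenever the natural value of $Z$ is not $1$. These two models attain the natural bounds. ∎

### A.5 Proof of Lemma 5.5

Take $f^*_Y\equiv0$. Take $f^*_X(z)=z$ for (b) and (c), and $f^*_X\equiv0$ for (d). Both entries of $f^*_X$ are visited. Write $\mathbf V^*(i)$ and $\mathbf T^*(i)$ for natural values under $f^*$.

**The distributions.** Put $\varepsilon=1/(64\Lambda)$. Consider the strictly positive compatible distributions with

$$P(i)>\frac{1-\varepsilon}{\Lambda}\ \text{ for every main input }i,\qquad \sum_{\text{all }i}P\big(\mathbf V\ne\mathbf V^*(i)\mid I=i\big)<\varepsilon .$$

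They form a relatively open set. To obtain one, mix the uniform distribution on main inputs with a small weight of the uniform distribution on all inputs. Likewise, mix $f^*$ with a small weight of the uniform distribution on all types. The types made of constant functions ensure strict positivity.

In any model inducing such a distribution, a union bound shows that the types not equivalent to $f^*$ have probability below $\varepsilon$. So the law of $(I,f)$ is a mixture that gives weight $(1-\varepsilon)^2\ge1-2\varepsilon$ to an *ideal law*, under which $I$ is uniform on the main inputs and $f$ is an independent type equivalent to $f^*$. For a function bounded in absolute value by $2$, the true and ideal expectations differ by at most

$$\delta=8\varepsilon=\frac1{8\Lambda}.$$

By Lemma 5.3, the input is silent with probability at least $1/\Lambda$ under the ideal law.

**Statement (b).** Under the ideal law, $X=0$ and $Y_{X=0}=0$. Hence all three queries reduce to the expectation of $Y_{X=1}$. Also, $do(Z=1)$ gives $X=1$, so $Y_{Z=1}=Y_{X=1}$ at silent inputs.

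Both $do(X=1)$ and $do(Z=1)$ read unvisited entries of $f_Y$ under the ideal law. Filling all unvisited entries of $f_Y$ with $0$, or all with $1$, therefore shows that

$$L_\theta\le\delta,\qquad U_\theta\ge1-\delta.\tag{4}$$

By the same two models and convexity, every value in $[\delta,1-\delta]$ is feasible for $P(y_z)$.

The trial determines

$$e=P\big(Y=1,\ \mathbf T=\mathbf T^*(I)\mid do(Z=1)\big).$$

The ideal value of $\theta-e$ is $\mathbb E\big[Y_{X=1}\mathbf 1[I\text{ is not silent}]\big]$, which lies in $[0,1-1/\Lambda]$. Thus every outcome of the trial confines $\theta$ to an interval of length $1-1/\Lambda+2\delta$. By (4), the potency is at least $1/\Lambda-4\delta=1/(2\Lambda)$.

**Statement (c).** Under the ideal law, $Y_{Z=1}-Y_{X=1}$ is at most $1$ and vanishes at silent inputs. Hence every model inducing $P(\mathbf V)$ satisfies

$$P(y_z)-\theta\le1-1/\Lambda+\delta .$$

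Every outcome in $(1-1/\Lambda+2\delta,\ 1-\delta]$ is feasible and forces $\theta>\delta\ge L_\theta$. This interval has length $5/(8\Lambda)$.

**Statement (d).** Now $f^*_X\equiv0$. Under the ideal law, $do(Z=1)$ changes no parent of $Y$ at a silent input, so $Y_{Z=1}=0$ there. Hence

$$P(y_z)\le1-1/\Lambda+\delta<1-\delta\le P(Z\ne1),$$

and the natural upper bound is not sharp. ∎

### A.6 Proofs of Theorem 3.2 and Corollary 3.3

Use the graph of the counting system from Lemma 4.3.

Suppose $\Phi$ has no root, and fix any supports. Either $|N|\le\kappa(k)+1$, or $|N|>\kappa(k)\ge\min_l\omega_l(k)$. Lemmas 5.2 and 5.4 give (b)–(d).

Suppose $\Phi$ has a root. Take $k$ from Lemma 4.3, let $\nu=\kappa(k)+2$, and let $\mathcal S$ contain all nonempty proper subsets of $\mathbb Z_\nu$. Lemma 5.5 shows that (b)–(d) fail in the stated manner. This proves the theorem, and undecidability follows from Matiyasevich's theorem.

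For a one-input graph with fixed supports, there are finitely many response types. The statement that a trial has zero potency for all compatible distributions is then a first-order sentence over the reals, and so it is decidable. Enumerating the supports shows that failure of structural uselessness is recursively enumerable. With the reduction, this gives $\Pi^0_1$-completeness.

A sound and complete calculus would make structural uselessness recursively enumerable too, and hence decidable. A computable bound $\beta$ would reduce it to finitely many decidable checks. Both are impossible. ∎

### A.7 Proof of Theorem 6.1

Take an undirected graph with $n$ vertices and at least one edge. Form a counting system with $r=1$ whose copies are the vertices, all with source $1$, and whose blocks are the complements of the edges. Set $k=(2,\dots,2)$, so that $\kappa=2^n$. A vertex set lies in a block exactly when it is not a vertex cover. Thus $\omega=\omega_1(k)$ equals $2^n$ minus the number of vertex covers.

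Let $\nu=4\kappa$ and let $\mathcal S$ be the singletons, so that (1) holds. To test whether $\omega\ge t$ for a given $1\le t\le2^n$, enlarge the family until its count is $\omega+\nu-t$. A block of $b$ fresh copies with source $1$ adds $2^b-1$, so $O(n)$ blocks of size $O(n)$ suffice.

Use the standard supports. If $\omega<t$, then $|N|=\nu$ exceeds the count, and the trial always has zero potency by Lemmas 5.2 and 5.4. If $\omega\ge t$, it has positive potency for some distribution by Lemma 5.5.

Every support size is a power of two with polynomially bounded exponent. Replace each variable by its bits, and each edge by all edges from the bits of its tail to the bits of its head. Give the bits of $I$ a latent parent of their own. The resulting binary graph has polynomial size and the same models, and $X,Y,Z$ remain single variables. Binary search on $t$ now counts the vertex covers. ∎

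### A.8 Proof of Proposition 6.2

If $X$ is not an ancestor of $Y$, the query is identified and the potency is zero. Otherwise, fix a path $X=V_0\to V_1\to\dots\to V_m=Y$.

For each joint value $\mathbf v$, choose $\bar v_j\ne v_j$ for $1\le j\le m$, with $\bar v_m=1$ if $v_m\ne1$. Define a response type in which $X$ and all variables off the path are constant at their values in $\mathbf v$. Let $V_j$ output $v_j$ if $V_{j-1}=v_{j-1}$, and $\bar v_j$ otherwise. Define a second type in the same way, except that $V_1$ is constant at $v_1$.

Both types produce $\mathbf v$ naturally. They agree under every intervention on $Z$, because $X$ stays at $v_0$. If $v_0\ne1$, exactly one of them has $Y_{X=1}=1$. Placing the mass $P(\mathbf v)$ on the appropriate type for each $\mathbf v$ attains either natural bound on $P(y_x)$, with the same trial outcome. ∎
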